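\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{A Short Proof of the Invertibility of the Three-Phase Bus Admittance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bazrafshan and Gatsis that the bus admittance matrix (Y-Bus) of a three-phase network of lines, step-voltage regulators, and transformers is invertible. Two properties are read from the models: no element generates active power, and every element consumes some when exactly one of its ends is at zero voltage. The theorem then follows from the loss on a single edge. Extensions to missing phases, constant-impedance loads, and lossless transformers are also derived. Finally, the original missing-phase hypothesis is shown to be insufficient for certain meshed networks with delta-connected regulators, and a corrected one is provided.
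\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{everal} tasks in distribution system analysis require the inverse of the bus admittance matrix (Y-Bus) or of one of its blocks. Examples are 1)~the Z-Bus load-flow \cite{Chen1991}; 2)~certifying that a load-flow solution exists \cite{Wang}; and 3)~Kron reduction \cite{Kettner,LowKron}.

Bazrafshan and Gatsis \cite[Theorem~3]{BG} prove that the Y-Bus of a connected three-phase network of lines, step-voltage regulators (SVRs), and transformers is invertible, once the small shunts of \cite{Gorman} are added to ungrounded windings. Their proof expands a real quadratic form over seven classes of edges and computes the eigenvalues of two $6\times6$ matrices. It then derives eight implications from the vanishing of the form and propagates them through the graph. A symmetry theorem and a nullspace lemma carry the result to the complex matrix.

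Shorter arguments are available for narrower models. Single-phase networks are handled in \cite[Appendix~A]{Wang} by a complex quadratic form, and in \cite{Turizo} by a generalized incidence matrix. Polyphase networks with symmetric invertible branch impedances are studied in \cite{Kettner}; see also \cite[Lemma~1]{LowKron} and \cite{LowBook}. A wye--delta transformer is not such a branch, since its mutual admittance is neither symmetric nor invertible. The proof in \cite{BG} appears to be the only one that covers its full list of elements.

This paper removes the need to determine the voltages at which each element has zero loss. First, all elements are written in one factored form, which makes their losses visibly nonnegative. The factors are the classical connection matrices \cite{ChenDillon}, also used in \cite{LowBook,Xie}.

Second, the total loss is bounded below by the loss on one edge that joins a node at zero voltage to a node at nonzero voltage. Mutual admittances do not enter that loss, so the type of the edge is irrelevant. This gives the theorem of \cite{BG} under its original assumptions, without eigenvalue computations, a list of implications, or a separate treatment of the edges at the slack bus.

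Third, the extensions in \cite[Theorems 4, 6, and 7]{BG} are revisited. A counterexample shows that they are false as stated. They are proved here under a corrected hypothesis, which follows from the original one whenever the network is radial or has no delta-connected SVR. The main theorem of \cite{BG} is not affected.

\emph{Paper organization:} Sections \ref{sec:notation} and \ref{sec:models} fix the notation and recall the models. Section \ref{sec:main} contains the proof, and Section \ref{sec:ext} the extensions. The counterexample is in Section \ref{sec:example}, and Section \ref{sec:end} concludes.

\section{Modeling Notations}
\label{sec:notation}
The network is a finite undirected graph $(\mc{N},\mc{E})$ with slack bus $\mr{S}\in\mc{N}$. Node $n$ has a phase set $\Omega_n\subseteq\{a,b,c\}$, and a pair $(n,\phi)$ with $\phi\in\Omega_n$ is called a \emph{terminal}. Each edge is attached to some of the terminals at its two ends. It \emph{carries} phase $\phi$ if it is attached to that phase at both ends.

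A complex vector $\mb{x}$ has one entry $x_n^\phi$ for each terminal outside $\mr{S}$, and is always extended by $\mb{x}_{\mr{S}}=\mb{0}$. When an edge $(n,m)$ is under discussion, $\mb{x}_n$ and $\mb{x}_m$ collect the entries at the terminals of that edge.

The operators $\mr{Re}$ and $\mr{Im}$ act entrywise, and $(\cdot)^H$ is the conjugate transpose. A square matrix $\mb{M}$ is called \emph{passive} if $\mr{Re}[\mb{u}^H\mb{M}\mb{u}]\ge0$ for all complex $\mb{u}$, and \emph{lossy} if the inequality is strict for $\mb{u}\ne\mb{0}$. Four immediate consequences of this definition are recorded in Lemma~\ref{lem} of the Appendix and are used freely.

\section{Series Elements and Y-Bus Construction}
\label{sec:models}
The currents entering edge $(n,m)$ are obtained from the voltages at its two ends through the matrix
\begin{equation}
\mb{M}_{nm}=\bmat{\mb{Y}_{nm}^{(n)}&-\mb{Y}_{nm}^{(m)}\\-\mb{Y}_{mn}^{(n)}&\mb{Y}_{mn}^{(m)}}.
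\end{equation}
Its diagonal blocks are the \emph{self-admittances}. Table~\ref{tab} lists the four blocks for each element of \cite{BG}. All parameters may vary from edge to edge.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\caption{The series elements of \cite{BG} and their factors in \eqref{eq:factor}}
\label{tab}
\begin{tabular}{|l|c|c|c|c||c|c|c|}
\hline
Edges & $\mb{Y}_{nm}^{(n)}$ & $\mb{Y}_{nm}^{(m)}$ & $\mb{Y}_{mn}^{(m)}$ & $\mb{Y}_{mn}^{(n)}$ & $\mb{W}$ & $\mb{C}_n$ & $\mb{C}_m$\\
\hline
$\mc{E}_{\mr{TL}}$: line & $\mb{Z}^{-1}+\frac12\mb{Y}^{\mr{s}}$ & $\mb{Z}^{-1}$ & $\mb{Z}^{-1}+\frac12\mb{Y}^{\mr{s}}$ & $\mb{Z}^{-1}$ & $\mb{Z}^{-1}$ & $\mb{I}$ & $\mb{I}$\\
$\mc{E}_{\mr{R}}$: ideal SVR & $\mb{A}_{\mr{i}}(\mb{Z}^{-1}+\frac12\mb{Y}^{\mr{s}})\mb{A}_{\mr{i}}^T$ & $\mb{A}_{\mr{i}}\mb{Z}^{-1}$ & $\mb{Z}^{-1}+\frac12\mb{Y}^{\mr{s}}$ & $\mb{Z}^{-1}\mb{A}_{\mr{i}}^T$ & $\mb{Z}^{-1}$ & $\mb{A}_{\mr{i}}^T$ & $\mb{I}$\\
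\hline
$\mc{E}_1$: Yg--Yg & $\mb{Y}_1$ & $\mb{Y}_1$ & $\mb{Y}_1$ & $\mb{Y}_1$ & $y_t\mb{I}$ & $\mb{I}$ & $\mb{I}$\\
$\mc{E}_2$: Yg--Y, Y--Y, $\Delta$--$\Delta$ & $\mb{Y}_2+\epsilon'\mb{I}$ & $\mb{Y}_2+\epsilon''\mb{I}$ & $\mb{Y}_2+\epsilon'\mb{I}$ & $\mb{Y}_2+\epsilon''\mb{I}$ & $y_t\mb{I}$ & $\mb{D}$ & $\mb{D}$\\
$\mc{E}_{\mr{O\Delta}}$: open $\Delta$--open $\Delta$ & $\mb{Y}_4+\epsilon'\mb{I}$ & $\mb{Y}_4+\epsilon''\mb{I}$ & $\mb{Y}_4+\epsilon'\mb{I}$ & $\mb{Y}_4+\epsilon''\mb{I}$ & $y_t\mb{I}$ & $\mb{D}_{\mr{o}}$ & $\mb{D}_{\mr{o}}$\\
$\mc{E}_{\mr{Y\Delta}}$: Y--$\Delta$ & $\mb{Y}_2+\epsilon'\mb{I}$ & $-\mb{Y}_3$ & $\mb{Y}_2+\epsilon'\mb{I}$ & $-\mb{Y}_3^T$ & $y_t\mb{I}$ & $\mb{P}$ & $\mb{D}$\\
$\mc{E}_{\mr{Yg\Delta}}$: Yg--$\Delta$ & $\mb{Y}_1$ & $-\mb{Y}_3$ & $\mb{Y}_2+\epsilon'\mb{I}$ & $-\mb{Y}_3^T$ & $y_t\mb{I}$ & $\mb{I}$ & $\mb{D}$\\
$\mc{E}_{\mr{OY\Delta}}$: open Y--open $\Delta$ & $\mb{Y}_5$ & $-\mb{Y}_6$ & $\mb{Y}_4+\epsilon'\mb{I}$ & $-\mb{Y}_6^T$ & $y_t\mb{I}$ & $\mb{I}$ & $\mb{D}_{\mr{o}}$\\
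\hline
\end{tabular}
\end{table*}

\subsection{Transmission lines and step-voltage regulators}
A line has series impedance $\mb{Z}$ and shunt admittance $\mb{Y}^{\mr{s}}$, both indexed by the phases it carries. An SVR edge consists of an ideal regulator at $n$ followed by such a line. The regulator has a real invertible voltage gain $\mb{A}_{\mr{v}}$ and current gain $\mb{A}_{\mr{i}}=\mb{A}_{\mr{v}}^{-T}$. The gains are diagonal for a wye connection. They need not be diagonal for the open- and closed-delta types, jointly called \emph{delta SVRs}.

\subsection{Three-phase transformers}
Define
\begin{equation}
\mb{D}=\frac1{\sqrt3}\bmat{1&-1&0\\0&1&-1\\-1&0&1},\quad
\mb{P}=\mb{D}^T\mb{D}=\mb{I}-\tfrac13\mb{1}\mb{1}^T,
\end{equation}
and let $\mb{D}_{\mr{o}}$ consist of the first two rows of $\mb{D}$. With $y_t$ the leakage admittance, the six transformer matrices of \cite{BG} are
\begin{equation}
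\label{eq:six}
\begin{aligned}
\mb{Y}_1&=y_t\mb{I}_3, & \mb{Y}_2&=y_t\mb{D}^T\mb{D}, & \mb{Y}_3&=-y_t\mb{D},\\
\mb{Y}_5&=y_t\mb{I}_2, & \mb{Y}_4&=y_t\mb{D}_{\mr{o}}^T\mb{D}_{\mr{o}}, & \mb{Y}_6&=-y_t\mb{D}_{\mr{o}}.
\end{aligned}
\end{equation}
In Table~\ref{tab}, Yg stands for grounded wye, and $\epsilon',\epsilon''$ are the small added admittances. A transformer has three terminals on each side, except that an open-wye side has two.

\subsection{The Y-Bus}
The Y-Bus $\mb{Y}$ is formed by adding each $\mb{M}_{nm}$ into the rows and columns of its terminals and deleting the rows and columns of $\mr{S}$. Since $\mb{x}_{\mr{S}}=\mb{0}$, this construction gives
\begin{equation}
\label{eq:sum}
\mr{Re}[\mb{x}^H\mb{Y}\mb{x}]=\sum_{(n,m)\in\mc{E}}p_{nm},
\end{equation}
where each edge is counted once, and
\begin{equation}
p_{nm}=p_{mn}=\mr{Re}\left[\bmat{\mb{x}_n\\\mb{x}_m}^H\mb{M}_{nm}\bmat{\mb{x}_n\\\mb{x}_m}\right]
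\end{equation}
is the active power lost in the edge at voltages $\mb{x}$.

\section{Invertibility of the Bus Admittance Matrix}
\label{sec:main}
The assumptions are those of \cite[Theorem~3]{BG}.
\begin{itemize}
\item[A1)] Every edge is of a type in Table~\ref{tab}. The matrices $\mb{Z}$ and $\mb{Y}^{\mr{s}}$ are symmetric, $\mr{Re}[\mb{Z}^{-1}]\succ\mb{O}$, $\mr{Re}[\mb{Y}^{\mr{s}}]\succeq\mb{O}$, and $0\le\mr{Re}[\epsilon'']<\mr{Re}[\epsilon']$.
\item[A2)] Every node is joined to $\mr{S}$ by a path.
\item[A3)] Every transformer has $\mr{Re}[y_t]>0$.
\item[A4)] Every edge carries all three phases.
\end{itemize}
Thus $\mb{Z}^{-1}$, $y_t\mb{I}$, and $\epsilon'\mb{I}$ are lossy, and $\mb{Y}^{\mr{s}}$ is passive. Assumption A4 excludes the last row of the table, which is admitted in Section~\ref{sec:ext}.

Theorem~\ref{thm:edge} concerns a single element, and Theorem~\ref{thm:main} is the main result.

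\begin{theorem}
\label{thm:edge}
Under A1 and A3, each $\mb{M}_{nm}$ is passive and both of its self-admittances are lossy.
\end{theorem}
\begin{IEEEproof}
Take $\mb{W}$ and the real matrix $\mb{C}=[\,\mb{C}_n\;\;{-\mb{C}_m}\,]$ from Table~\ref{tab}. Then
\begin{equation}
\label{eq:factor}
\mb{M}_{nm}=\mb{C}^T\mb{W}\mb{C}+\mb{R},
\end{equation}
where $\mb{R}$ consists of the terms in $\mb{Y}^{\mr{s}}$, $\epsilon'$, and $\epsilon''$. This is read directly from the table and \eqref{eq:six}. The row $\mc{E}_{\mr{Y\Delta}}$ also uses $\mb{P}^T\mb{P}=\mb{P}$ and $\mb{P}^T\mb{D}=\mb{D}$, which hold because $\mb{P}$ is the orthogonal projection onto $\mb{1}^\perp$ and $\mb{1}^T\mb{D}=\mb{0}$.

The first term of \eqref{eq:factor} is passive because $\mb{W}$ is. The matrix $\mb{R}$ is either block diagonal with passive blocks, or equal to
\[
\epsilon''\,[\,\mb{I}\;\;{-\mb{I}}\,]^T[\,\mb{I}\;\;{-\mb{I}}\,]+(\epsilon'-\epsilon'')\mb{I},
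\]
so it is passive too.

A transformer self-admittance is either $y_t\mb{I}$ or a passive matrix plus $\epsilon'\mb{I}$. Any other self-admittance is $\mb{Z}^{-1}+\frac12\mb{Y}^{\mr{s}}$, up to congruence by the real invertible matrix $\mb{A}_{\mr{i}}$. All of these are lossy.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Under A1--A4, $\mb{Y}$ is lossy, and hence invertible.
\end{theorem}
\begin{IEEEproof}
Let $\mb{x}\ne\mb{0}$, and follow a path from $\mr{S}$ to a node where $\mb{x}$ is nonzero. Since $\mb{x}_{\mr{S}}=\mb{0}$, the path has consecutive nodes $n,m$ with $\mb{x}_n=\mb{0}$ and $\mb{x}_m\ne\mb{0}$. By \eqref{eq:sum} and Theorem~\ref{thm:edge},
\begin{equation}
\label{eq:key}
\mr{Re}[\mb{x}^H\mb{Y}\mb{x}]\ \ge\ p_{nm}=\mr{Re}[\mb{x}_m^H\mb{Y}_{mn}^{(m)}\mb{x}_m]\ >\ 0.
\end{equation}
In particular, $\mb{Y}\mb{x}\ne\mb{0}$.
\end{IEEEproof}

Each $\mb{M}_{nm}$ in Table~\ref{tab} is symmetric, so $\mb{Y}$ is symmetric, and being lossy it satisfies $\mr{Re}[\mb{Y}]\succ\mb{O}$. The intermediate results \cite[Theorems 1 and 2]{BG} therefore follow as well.

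\begin{remark}
The single-phase form of \eqref{eq:sum} is the starting point of \cite[Appendix~A]{Wang}. The positivity of the self-admittances is observed in \cite{BG}, where it serves for the edges at the slack bus. The simplification comes from applying it instead at the edge where $\mb{x}$ first becomes nonzero. Choosing such a boundary edge is an old device, familiar from the theorem on irreducibly diagonally dominant matrices \cite{Taussky}.
\end{remark}

\section{Extensions}
\label{sec:ext}
This section treats missing phases, constant-impedance loads, lossless transformers, and other element models, in that order.

\subsection{Missing phases and open-wye--open-delta transformers}
In \cite{BG}, Assumption A4 is relaxed to the following.
\begin{itemize}
\item[A4$'$)] Every terminal $(n,\phi)$ is joined to $\mr{S}$ by a path of edges that carry $\phi$.
\end{itemize}
Section~\ref{sec:example} shows that A4$'$ is not enough, because a delta SVR mixes the phases. To state a replacement, mark the terminals of $\mr{S}$ and apply the following rules repeatedly.
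\begin{itemize}
\item[M1)] If all terminals of an edge at one end are marked, mark its terminals at the other end.
\item[M2)] If an edge other than a delta SVR carries $\phi$, and phase $\phi$ is marked at one end, mark it at the other end.
\end{itemize}
The corrected assumption reads as follows.
\begin{itemize}
\item[A4$^*$)] Every terminal is eventually marked.
\end{itemize}
Rule M1 shows that A2 and A4 together imply A4$^*$. It also lets an open-wye--open-delta transformer supply three phases from two.

\begin{theorem}
\label{thm:missing}
Under A1, A3, and A4$^*$, $\mb{Y}$ is lossy. Hence it is invertible and $\mr{Re}[\mb{Y}]\succ\mb{O}$.
\end{theorem}
\begin{IEEEproof}
Let $\mb{x}\ne\mb{0}$. Among the terminals where $\mb{x}$ is nonzero, take one that was marked earliest, and consider the edge through which it was marked. By \eqref{eq:sum} and Theorem~\ref{thm:edge}, it suffices to show that this edge has positive loss.

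If M1 was used, $\mb{x}$ vanishes at exactly one end of the edge, and \eqref{eq:key} applies. If M2 was used, some phase $\phi$ of $\mb{x}$ vanishes at exactly one end. Both terms of \eqref{eq:factor} are passive, and there are three cases.
\begin{itemize}
\item For a line, a wye SVR, or $\mc{E}_1$, both blocks of $\mb{C}$ are diagonal and invertible. Thus $\mb{C}_n\mb{x}_n-\mb{C}_m\mb{x}_m$ is nonzero in phase $\phi$, and $\mb{W}$ is lossy.
\item For $\mc{E}_2$, $\mc{E}_{\mr{O\Delta}}$, and $\mc{E}_{\mr{Y\Delta}}$, the matrix $\mb{R}$ is lossy.
\item For $\mc{E}_{\mr{Yg\Delta}}$ and $\mc{E}_{\mr{OY\Delta}}$, the term $\mb{R}$ gives a positive loss unless $\mb{x}$ vanishes on the delta side, in which case \eqref{eq:key} applies.
\end{itemize}
In each case the loss is positive.
\end{IEEEproof}

\begin{corollary}
\label{cor:paths}
Assumption A4$'$ implies A4$^*$ if every delta SVR has an end joined to $\mr{S}$ by a path of three-phase edges. In particular, A4$'$ implies A4$^*$ in radial networks and in networks without delta SVRs.
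\end{corollary}
\begin{IEEEproof}
Rule M1, applied along these paths and across the regulators, marks all terminals of all delta SVRs. Each step of a path from A4$'$ then either is an instance of M2 or arrives at a terminal already marked. In a radial network, the three paths that A4$'$ provides to an end of a delta SVR coincide, so their edges carry all three phases.
\end{IEEEproof}

\subsection{Invertibility of $\mb{Y}+\mb{Y}_{\mr{L}}$}
The Z-Bus method inverts $\mb{Y}+\mb{Y}_{\mr{L}}$, where $\mb{Y}_{\mr{L}}$ collects the constant-impedance loads. Let $\mb{e}_n^\phi$ be the unit vector of terminal $(n,\phi)$. A load of admittance $y$ contributes $y\,\mb{d}\mb{d}^T$ to $\mb{Y}_{\mr{L}}$, with $\mb{d}=\mb{e}_n^\phi$ for a wye load and $\mb{d}=\mb{e}_n^\phi-\mb{e}_n^{\phi'}$ for a delta load. As in \cite{BG}, all loads have $\mr{Re}[y]\ge0$.

\begin{theorem}
Under A1, A3, and A4$^*$, $\mb{Y}+\mb{Y}_{\mr{L}}$ is invertible.
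\end{theorem}
\begin{IEEEproof}
Each $y\,\mb{d}\mb{d}^T$ is passive and $\mb{Y}$ is lossy, so the sum is lossy.
\end{IEEEproof}

Loads can also replace the added shunts, as in \cite[Corollary~1]{BG}.

\begin{corollary}
The same conclusion holds with $\epsilon'=\epsilon''=0$, provided that the block of $\mb{Y}_{\mr{L}}$ has positive definite real part at every node other than $\mr{S}$ where a transformer has self-admittance $\mb{Y}_2$ or $\mb{Y}_4$.
\end{corollary}
\begin{IEEEproof}
Divide each such block equally among those transformer sides at its node, and put each share in the place of $\epsilon'\mb{I}$. At $\mr{S}$, whose block is deleted anyway, use $\mb{I}$. When $\epsilon''=0$, the preceding proofs use only that the blocks $\epsilon'\mb{I}$ are lossy, so they apply unchanged.
\end{IEEEproof}

\subsection{Invertibility using the imaginary parts}
The next result admits transformers without resistance.

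\begin{theorem}
Replace the inequalities in A1 and A3 by $\mr{Im}[\mb{Z}^{-1}]\prec\mb{O}$, $\mb{Y}^{\mr{s}}=\mb{O}$, $\mr{Im}[\epsilon']<\mr{Im}[\epsilon'']\le0$, and $\mr{Im}[y_t]<0$. Under A4$^*$, $\mb{Y}$ is invertible.
\end{theorem}
\begin{IEEEproof}
Multiplying $\mb{Z}^{-1}$, $y_t$, $\epsilon'$, and $\epsilon''$ by $j$ turns $\mb{Y}$ into $j\mb{Y}$. Since $\mr{Re}[jz]=-\mr{Im}[z]$, the new parameters satisfy A1 and A3, and Theorem~\ref{thm:missing} applies.
\end{IEEEproof}

\subsection{Alternative element models}
The proof of Theorem~\ref{thm:main} uses the models only through the conclusion of Theorem~\ref{thm:edge}. It therefore admits any passive three-phase element with lossy self-admittances, symmetric or not. The slack bus may also be replaced by any nonempty set of nodes, by setting $\mb{x}$ to zero on that set. Hence the principal submatrix belonging to any proper subset of the nodes is invertible, as Kron reduction requires.

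\section{A Singular Network}
\label{sec:example}
This section constructs a network that satisfies A1--A3 and A4$'$ and has a singular Y-Bus. All regulator ratios have the form $k/160$ with integer $144\le k\le176$, which is the standard range of $\pm16$ taps \cite{Kersting}.

The graph is the cycle $\mr{S},1,2,\dots,37,\mr{S}$. Edge $(\mr{S},1)$ is a line on phases $a,c$, and edge $(\mr{S},37)$ is a line on phase $b$. The remaining edges are three-phase SVRs, so A4$'$ holds. Every edge has $\mb{Z}=(1+j)\mb{I}$ and $\mb{Y}^{\mr{s}}=\mb{O}$. By \eqref{eq:factor}, an SVR edge $(n,m)$ draws no current at either end when $\mb{x}_n=\mb{A}_{\mr{v}}\mb{x}_m$.

Edge $(2,1)$ is an open-delta SVR with ratio $0.9$ on $cb$, and edge $(36,37)$ is a closed-delta SVR with ratio $0.9$ on $bc$. Their other ratios equal $1$. By \cite[Table~II]{BG}, their voltage gains are, respectively,
\[
\bmat{1&0&0\\0&1&0\\0&0.1&0.9}\quad\text{and}\quad\bmat{1&0&0\\0&0.9&0.1\\0&0&1}.
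\]
The $34$ edges $(k+1,k)$, $2\le k\le35$, are wye SVRs with $\mb{A}_{\mr{v}}=\mr{diag}(1,r_b,r_c)$. The pair $(160r_b,160r_c)$ is $(145,174)$ on twelve of them, $(144,160)$ on fourteen, and $(144,162)$ on eight. The product of all the quotients $r_c/r_b$ is
\[
(6/5)^{12}\,(10/9)^{14}\,(9/8)^{8}=100.
\]

Let $\beta$ be the product of all the $r_b$. Set
\[
\mb{x}_1=\bmat{0\\1\\0},\quad \mb{x}_2=\bmat{0\\1\\0.1},\quad \mb{x}_{37}=\bmat{0\\0\\10\beta},
\]
and put $\mb{x}_{k+1}=\mb{A}_{\mr{v}}\mb{x}_k$ along the wye SVRs, which gives $\mb{x}_{36}=[0,\ \beta,\ 10\beta]^T$. The relation $\mb{x}_n=\mb{A}_{\mr{v}}\mb{x}_m$ then holds on both delta SVRs as well. The two lines have zero voltage at all of their terminals. No edge draws current, so $\mb{Y}\mb{x}=\mb{0}$ although $\mb{x}\ne\mb{0}$.

This contradicts \cite[Theorem~4]{BG}. It also contradicts \cite[Theorems 6 and 7]{BG}, since one may take $\mb{Y}_{\mr{L}}=\mb{O}$, and since $\mr{Im}[\mb{Z}^{-1}]\prec\mb{O}$. The gap in the original argument is that the relation $\mb{x}_m=\mb{A}_{\mr{i}}^T\mb{x}_n$ is used to pass a zero along a single phase, which can fail when $\mb{A}_{\mr{i}}$ is not diagonal. The example is artificial, and Corollary~\ref{cor:paths} shows that no such failure occurs in a radial feeder.

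\section{Concluding Remarks}
\label{sec:end}
This paper reduced the invertibility of the three-phase Y-Bus to the factorization \eqref{eq:factor} and the one-edge inequality \eqref{eq:key}. The same two steps cover constant-impedance loads and lossless transformers. They also cover missing phases, where meshed networks with delta SVRs were found to need a stronger connectivity condition than the one originally stated.

\appendices
\section{Elementary Linear Algebra Facts}
\begin{lemma}
\label{lem}
(a) A lossy matrix is invertible.
(b) A sum of passive matrices is passive, and it is lossy if one summand is.
(c) If $\mb{W}$ is passive and $\mb{C}$ is real, then $\mb{C}^T\mb{W}\mb{C}$ is passive. It is lossy if $\mb{W}$ is lossy and $\mb{C}$ is invertible.
(d) A symmetric $\mb{M}$ is passive (lossy) if and only if $\mr{Re}[\mb{M}]\succeq\mb{O}$ ($\mr{Re}[\mb{M}]\succ\mb{O}$).
\end{lemma}
\begin{IEEEproof}
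(a) If $\mb{M}\mb{u}=\mb{0}$, then $\mb{u}^H\mb{M}\mb{u}=0$.
(b) The quadratic forms add.
(c) We have $\mb{u}^H\mb{C}^T\mb{W}\mb{C}\mb{u}=(\mb{C}\mb{u})^H\mb{W}(\mb{C}\mb{u})$.
(d) By symmetry, $\mr{Re}[\mb{u}^H\mb{M}\mb{u}]=\frac12\mb{u}^H(\mb{M}+\mb{M}^H)\mb{u}=\mb{u}^H\mr{Re}[\mb{M}]\mb{u}$.
\end{IEEEproof}

\end{document}
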